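# Closest Pairs in Kernel Specification Tests: Sharp Dimension Thresholds for Empirical Directional Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated kernel specification tests keep the leading eigenvectors of the kernel matrix, often only the first. We ask how large the covariate dimension can be before even this direction fails, and what the test does afterwards. For a Gaussian kernel and $n=e^{\alpha d+o(d)}$ standard Gaussian covariates in $\mathbb R^d$, we find an explicit threshold $\alpha_*$. Above it, the first eigenvector estimates the first eigenfunction. Below it, the eigenvector concentrates on the two closest observations. The critical window has a Fréchet profile. The threshold is lower, by an exponential factor in sample size, than any eigengap condition on the covariance operator can certify. Above the threshold we also find the exact exponential order of the number of recoverable directions. Below it, the bootstrap $p$-value of the one-direction test converges to a law on the three points $0.076$, $0.276$ and $0.476$, under the null and under local alternatives alike.

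**Keywords:** Eigenvector localization; High dimension; Kernel matrix; Specification test; Truncation

## 1 Introduction

Consider the regression model
$$Y=\mathcal M_{\theta_0}(X)+\varepsilon,\qquad X\in\mathbb R^d,$$
and the hypothesis $\mathbb E(\varepsilon\mid X)=0$. The integrated conditional moment (ICM) test of Bierens (1982) and the kernel test of Muandet et al. (2020) reject when a quadratic form in the residual vector $\hat{\boldsymbol\varepsilon}$ is large. Let $K=(k(x_i,x_j))_{i,j\le n}$ be the kernel matrix, and let $(\hat\lambda_j,U_j)$ be the eigenpairs of $K/n$ in decreasing order. Both statistics are the case $J=n$ of
$$n\hat T_{n,J}=\sum_{j=1}^J\hat\lambda_j\,(U_j^\top\hat{\boldsymbol\varepsilon})^2 .$$

Cui, Li and Song (2025) study how well $U_j$ represents the population eigenfunction $\phi_j$. They regard a direction as reliable when the error in the empirical covariance operator is less than half the local eigengap, and they propose discarding the others. All their numerical work uses $J=1$. Their tables contain a pattern that this analysis leaves open. With the ICM kernel, the one-direction test works well for $d=10$ and loses much of its power for $d=20$. In their first application, four of its five $p$-values lie between $0.24$ and $0.30$.

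In this paper we ask when the *first* empirical direction stops being an estimate of $\phi_1$, and what replaces it. For Gaussian covariates the answer is a contest between $n\lambda_1$, where $\lambda_1$ is the top population eigenvalue, and the largest off-diagonal entry of $K$. For the ICM kernel, $U_1$ estimates $\phi_1$ when $(\log n)/d$ exceeds $0.401\ldots$, and below this value it sits on the closest pair of observations (Theorem 1). We then determine how many directions are recovered above the threshold (Theorem 2), and the limit of the bootstrap $p$-value on both sides of it (Theorem 3).

The spectral approximation of integral operators by kernel matrices goes back to Koltchinskii and Giné (2000); see also Rosasco et al. (2010). The sharpest general eigenvector bounds we know are those of Stankewitz and Wahl (2026). Our results differ from that line of work in three ways. First, their relative-rank condition and the eigengap condition both require $n\lambda_1$ to stay away from zero. We recover exponentially many directions in a range where $n\lambda_1$ is exponentially small. Second, our conditions are necessary as well as sufficient. Third, we identify the leading eigenvectors below the threshold. In exchange, we treat only one design and one family of kernels.

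Several ideas come from elsewhere. Approximations of a kernel matrix by a low-degree part plus a multiple of the identity are known for $n$ polynomial in $d$ (El Karoui, 2010; Mei et al., 2022; Kaushik et al., 2025). Biroli and Mézard (2024) studied kernel *density* estimation with $\log n\asymp d$ and found a phase dominated by a few observations. Casaburi and Vivo (2026) compute the top eigenvector at fixed $d$ by the replica method. Large eigenvalues created by single entries are familiar for heavy-tailed Wigner matrices (Soshnikov, 2004), and those created by high-degree vertices are familiar for sparse graphs (Krivelevich and Sudakov, 2003). Both mechanisms are present here, and an explicit inequality (Lemma 4) shows that the first one sets the threshold at every bandwidth.

Section 2 describes the population eigensystem. Section 3 gives the results on eigenvectors, and Section 4 those on the test. Section 5 compares them with the published numbers, and Section 6 concludes. The proofs are in the Appendix. Two assumptions hold throughout.

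**Assumption 1.** The covariates $x_1,\dots,x_n$ are i.i.d. with law $\mathbb P=\mathcal N(0,\mathbf I_d)$, and $k(x,y)=\exp(-\gamma\|x-y\|^2)$ with $\gamma>0$ fixed.

This is the main simulation design of Cui, Li and Song (2025). The ICM kernel has $\gamma=1/2$.

**Assumption 2.** $d\to\infty$ and $d^{-1}\log n\to\alpha\in(0,\infty)$.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_2$ for the norm of $L_2(\mathbb P)$. The coordinate vectors of $\mathbb R^n$ are $\mathbf e_i$, and $\mathbf I_B$ is the projection onto the coordinates in $B$. "With high probability" means with probability tending to one. For nonnegative, possibly random sequences:

- $a\preceq b$ means that, for every $c>0$, $a\le e^{cd}b$ with high probability;
- $a\prec b$ means that, for some $c>0$, $a\le e^{-cd}b$ with high probability;
- $a\doteq b$ means $a\preceq b\preceq a$.

By Markov's inequality, $a\preceq\mathbb Ea$.

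## 2 The Eigensystem of the Gaussian Kernel

Put
$$s=\sqrt{1+8\gamma},\qquad \rho=\frac{s-1}{s+1},\qquad\text{so that}\quad 2\gamma=\frac{\rho}{(1-\rho)^2}.$$
The integral operator of $k$ on $L_2(\mathbb P)$ has orthonormal eigenfunctions $s^{d/4}e^{-(s-1)\|x\|^2/4}h_\nu(\sqrt s\,x)$, where the $h_\nu$ are the Hermite polynomials orthonormal under $\mathbb P$ (Rasmussen and Williams, 2006, Section 4.3.1). We call the degree $\ell=|\nu|$ the *level*. The eigenvalue at level $\ell$ is
$$\mu_\ell=(1-\rho)^d\rho^\ell .$$
List the eigenfunctions as $\phi_1,\phi_2,\dots$ by increasing level. The first $N_m=\binom{d+m}{m}$ of them fill levels $0,\dots,m$. Only $\lambda_1=\mu_0$ is simple, so beyond the first direction we compare whole levels.

Let $p_\ell(x)$ be the sum of $\phi_j(x)^2$ over level $\ell$. Mehler's formula gives, for $0\le q<1$,
$$\sum_{\ell\ge0}q^\ell p_\ell(x)=e^{dM(q,\|x\|^2/d)},\tag{1}$$
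where
$$M(q,z)=\frac12\log\frac{s}{1-q^2}-c(q)z,\qquad c(q)=\frac{\rho-q}{(1-\rho)(1+q)}.$$
Note that $1+2c(q)=s(1-q)/(1+q)$. Taking $q=\rho^2$ gives
$$\|k(x,\cdot)\|_2^2=\mu_0^2\,e^{dM(\rho^2,\|x\|^2/d)}.\tag{2}$$

The geometry of the sample is governed by the chi-square rate function $I(z)=\frac12(z-1-\log z)$. Define $r,u\in(0,1)$ and $R>1$ by
$$I(r)=I(R)=\alpha,\qquad I(u)=2\alpha .$$
Asymptotically, the values $\|x_i\|^2/d$ fill $[r,R]$, and the smallest squared distance between observations is $2ud+o_p(d)$.

Let $w_1>w_2>\cdots$ be the entries of $K$ above the diagonal. If $w_j=K_{ii'}$, set
$$\mathbf f_j=(\mathbf e_i+\mathbf e_{i'})/\sqrt2 .$$
Thus $\mathbf f_j$ is supported on the $j$-th closest pair.

## 3 Sharp Thresholds for the Empirical Directions

### 3.1 The First Direction

Let $v\in(0,1)$ solve $ve^{1-v}=(1-\rho^2)^2$, and define
$$\alpha_*=\log\frac1{1-\rho}-\frac{\rho v}{(1+\rho)^2}.\tag{3}$$
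To describe the critical window, put
$$\vartheta=\frac{(1+\rho)^2(1-v)}{2\rho v},\qquad n_*=e^{\alpha_*d}\left\{2(1-v/s^2)\sqrt{\pi d}\right\}^{-1/\vartheta}.$$
Write $\boldsymbol\phi=n^{-1/2}(\phi_1(x_i))_{i\le n}$, and take $U_1$ with positive entries.

**Theorem 1.**

*(i) If $\alpha<\alpha_*$, then $\min_\pm\|U_j\pm\mathbf f_j\|\prec1$ for every fixed $j$.*

*(ii) If $\alpha>\alpha_*$, then $\|U_1-\boldsymbol\phi\|\prec1$.*

*(iii) If $n/n_*\to t\in(0,\infty)$, then*
$$\big\|U_1-\boldsymbol\phi\,1\{w_1<n\lambda_1\}-\mathbf f_1\,1\{w_1>n\lambda_1\}\big\|\xrightarrow{p}0,$$
*and $\Pr(w_1<n\lambda_1)\to\exp(-t^{-\vartheta})$.*

There is no regime of partial recovery. Even in the critical window, $U_1$ is close to one of the two candidates. For $\gamma=1/2$ we have $\alpha_*\approx0.401$ and $\vartheta\approx3.74$.

**Remark 1.** Let $\Sigma$ and $\hat\Sigma$ be the population and empirical covariance operators on the reproducing kernel Hilbert space. Since $K$ has unit diagonal, $\hat\lambda_1\ge1/n$. Hence, on the nonempty interval
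$$\alpha_*<\alpha<-\log(1-\rho),$$
both $\hat\lambda_1/\lambda_1$ and $\|\hat\Sigma-\Sigma\|/(\lambda_1-\lambda_2)$ diverge exponentially. The unit top eigenfunctions of $\hat\Sigma$ and $\Sigma$ have inner product $(\lambda_1/\hat\lambda_1)^{1/2}U_1^\top\boldsymbol\phi$, which tends to zero. They are asymptotically orthogonal, yet $U_1$ is exponentially accurate. No argument that shows $\hat\Sigma$ to be a small perturbation of $\Sigma$, in absolute or relative terms, can therefore reach the threshold. For $\gamma=1/2$ the interval is about $(0.401,0.481)$.

### 3.2 The Number of Recoverable Directions

Let $\Phi_m$ be the $n\times N_m$ matrix with entries $n^{-1/2}\phi_j(x_i)$. Let $\hat P_m$ be the projection onto the first $\min(N_m,n)$ eigenvectors of $K$. Define
$$\mathcal E_m=\max_{\ell\le m}\|\hat P_\ell-\Phi_\ell\Phi_\ell^\top\|.$$
This is the largest difference, over unit residual vectors and over truncations at complete levels up to $m$, between the sums of squared empirical and population components.

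For $0<q<1$ put
$$b(q)=\frac{\alpha-\max\{M(q,r),M(q,R)\}}{\log(1/q)},\qquad b_{\rm pair}=\frac{\alpha+\log(1-\rho)+2\gamma u}{\log(1/\rho)},$$
and let
$$\beta_*=\max\Big\{\sup_{\rho\le q<1}b(q),\ \min\big(b_{\rm pair},\ \max_{\rho^2\le q\le\rho}b(q)\big)\Big\}.\tag{4}$$

**Theorem 2.** *Let $\alpha>\alpha_*$ and $m/d\to\beta\in[0,\infty)$. Then $0<\beta_*<\infty$, and:*

*(i) if $\beta<\beta_*$, then $\mathcal E_m\prec1$;*

*(ii) if $\beta>\beta_*$, then $\mathcal E_m\ge1-o_p(1)$.*

*Consequently, $J_*=\max\{N_m:\mathcal E_m\le1/2\}$ satisfies*
$$d^{-1}\log J_*\xrightarrow{p}(1+\beta_*)\log(1+\beta_*)-\beta_*\log\beta_* .$$

**Remark 2.** Formula (4) combines three obstructions. A close pair can produce an eigenvector that outranks level $m$; this gives $b_{\rm pair}$. An observation near the origin can do the same through many small entries; this gives the restriction $q\ge\rho^2$. Finally, a single observation can have $\sum_{\ell\le m}p_\ell(x_i)\gg n$, so that the sampled eigenfunctions are far from orthonormal; this gives $b(q)$.

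**Remark 3.** For $\gamma=1/2$ and $\alpha=0.45$, $0.6$ and $1$, formula (4) gives $\beta_*\approx0.035$, $0.136$ and $0.539$. The corresponding limits of $\log J_*/\log n$ are about $0.34$, $0.69$ and $0.997$. At $\alpha=0.45$ the eigengap condition does not admit even the first direction.

## 4 Consequences for the Truncated Test Statistic

Consider the linear model with a local departure,
$$Y_i=\theta_0^\top z_i+n^{-1/2}g_d(x_i)+\varepsilon_i,\qquad z_i=(1,x_i^\top)^\top .$$
The errors are i.i.d. standard normal and independent of the covariates, and $\sup_d\|g_d\|_2<\infty$. The null corresponds to $g_d=0$. Let $\hat\Pi$ be the least squares residual projection and $\hat{\boldsymbol\varepsilon}=\hat\Pi\mathbf Y$.

Cui, Li and Song (2025) calibrate their test with the multipliers of Mammen (1993). These are i.i.d. variables $V_i$ that equal $(1+\sqrt5)/2$ with probability $(5-\sqrt5)/10$ and $(1-\sqrt5)/2$ otherwise. For $J=1$ the factor $\hat\lambda_1$ cancels, and the bootstrap $p$-value is
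$$\hat p=\Pr\Big(|U_1^\top\hat\Pi(\hat{\boldsymbol\varepsilon}\odot\mathbf V)|\ge|U_1^\top\hat\Pi\hat{\boldsymbol\varepsilon}|\ \Big|\ \text{data}\Big),$$
where $\odot$ is the entrywise product.

**Theorem 3.**

*(i) If $\alpha<\alpha_*$, then, whatever $g_d$ is, $\hat p$ converges in distribution to a law on the three points*
$$\frac{3-\sqrt5}{10}\approx0.076,\qquad\frac{5-\sqrt5}{10}\approx0.276,\qquad\frac{7-\sqrt5}{10}\approx0.476 .$$
*The first has mass $\frac2\pi\arctan\frac1{\sqrt5}\approx0.268$, and the third has mass $1-\frac2\pi\arctan\frac3{\sqrt5}\approx0.408$.*

*(ii) If $\alpha>\alpha_*$ and $\int g_d\phi_1\,d\mathbb P\to\delta$, then $\hat p\xrightarrow{d}2\{1-F(|Z+\delta|)\}$, where $Z$ is standard normal with distribution function $F$.*

Above the threshold, the test has correct size and the local power of the test that knows $\phi_1$. Below it, the rejection probability tends to $0$ at the 5% level and to $0.268$ at the 10% level. Theorem 3 makes no claim about fixed alternatives.

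**Remark 4.** By Lemma 4, there is a unique $\gamma_\alpha$ with $\alpha_*(\gamma_\alpha)=\alpha$, and $\alpha>\alpha_*(\gamma)$ is equivalent to $\gamma<\gamma_\alpha$. This gives a bandwidth rule. The phase can also be read from the data, since $\|U_1\|_\infty^2$ tends to $0$ above the threshold and to $1/2$ below it.

## 5 Published Simulations and Applications Revisited

This section uses numbers reported by Cui, Li and Song (2025). It is illustrative, and we have not rerun their computations.

### 5.1 Simulation Studies

Their designs $\mathrm{DGP}_1$ (the null) and $\mathrm{DGP}_2$ satisfy Assumption 1. For the truncated ICM test, their two dimensions fall on opposite sides of $\alpha_*\approx0.401$.

| $d$ | $n$ | $(\log n)/d$ | Size at 5% | Size at 1% | Power at 5%, $\mathrm{DGP}_2$ |
|---|---|---|---|---|---|
| 10 | 200 | 0.53 | 0.063 | 0.011 | 0.288 |
| 10 | 400 | 0.60 | 0.050 | 0.010 | 0.523 |
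| 20 | 200 | 0.26 | 0.023 | 0.001 | 0.033 |
| 20 | 400 | 0.30 | 0.025 | 0.001 | 0.051 |

The agreement is only qualitative. At $d=20$, the expected number of pairs with $K_{ij}>n\lambda_1$ is about $1.7$, so these designs are still near the critical window. The reported size at 10% is $0.094$, far from its limit.

### 5.2 Empirical Application

Their linear regression application has $n=1824$ and 30 controls. The truncated ICM $p$-values for its five outcomes are
$$0.294,\quad0.242,\quad0.072,\quad0.282,\quad0.278 .$$
With 500 bootstrap draws, as in their simulations, each is within two Monte Carlo standard errors of $0.276$ or $0.076$. These covariates are not Gaussian, so Theorem 3 does not apply. However, the locations of the atoms depend only on the multipliers and on the direction having at most two non-negligible coordinates. The value $0.072$, which was read as a sign of misspecification, may therefore reflect a localized eigenvector. Inspecting $U_1$ would settle this.

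## 6 Conclusion

For Gaussian covariates and a Gaussian kernel of fixed bandwidth, we have shown the following.

1. The first empirical direction switches from the closest pair to the population eigenfunction at the explicit sample size $n_*$.
2. Beyond that point exponentially many directions are recovered, with exponent determined by (4). Recovery begins exponentially earlier than the eigengap condition allows.
3. Before that point the one-direction bootstrap test has the wrong size and does not respond to local alternatives.

Three cases remain open: non-Gaussian designs, bandwidths that vary with $d$, and fixed alternatives below the threshold.

# Appendix

## A Useful Lemmas

We use the Davis–Kahan (1970) theorem in the following form. A symmetric perturbation $E$ moves the projection onto the top $N$ eigenvectors of a symmetric matrix by at most $2\|E\|$ divided by the gap between eigenvalues $N$ and $N+1$.

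Chernoff's inequality bounds the lower tail of $\chi^2_d/d$ at $z<1$, and its upper tail at $z>1$, by $e^{-dI(z)}$. These exponents are exact. Stirling's formula also gives, locally uniformly in $z\in(0,1)$,
$$\Pr(\chi_d^2\le zd)\sim\frac{e^{-dI(z)}}{(1-z)\sqrt{\pi d}}.\tag{5}$$

**Lemma 1.** *Let $a_1,\dots,a_n$ be independent random vectors in a separable Hilbert space, with $n\ge2$. Put $Q=\sum_i a_i\otimes a_i$ and $A=\mathbb E\max_i\|a_i\|^2$. For an absolute constant $C$,*
$$\mathbb E\|Q-\mathbb EQ\|\le C\sqrt{A\log n\;\mathbb E\|Q\|},\qquad \mathbb E\|Q\|\le2\|\mathbb EQ\|+CA\log n .$$

*Proof.* Symmetrize, apply the inequality of Rudelson (1999) in the span of the $a_i$, and use Cauchy–Schwarz. The second bound follows from the first. ∎

The next lemma is a variant of the decoupling bound of Kaushik et al. (2025).

**Lemma 2.** *Let $g$ be a bounded symmetric kernel whose integral operator has norm $\|g\|_{\rm op}$, and let $\varsigma=\sup_x\|g(x,\cdot)\|_2$. The matrix $\Gamma=(g(x_i,x_j)1\{i\ne j\})$ satisfies*
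$$\mathbb E\|\Gamma\|\le C\big(n\|g\|_{\rm op}+\varsigma\sqrt{n\log n}+\|g\|_\infty\log n\big).$$

*Proof.* The matrix $\Gamma$ is four times the average of $\mathbf I_T\Gamma\mathbf I_{T^c}$ over all index sets $T$, so it suffices to bound one such block. Its squared norm is $\|\sum_{j\notin T}a_ja_j^\top\|$, where $a_j=(g(x_i,x_j))_{i\in T}$.

Given $(x_i)_{i\in T}$, the $a_j$ are independent, and their second moment matrix is the Gram matrix of the functions $g(x_i,\cdot)$. The norm of that matrix is $\|\sum_{i\in T}g(x_i,\cdot)\otimes g(x_i,\cdot)\|$. By Lemma 1 its mean is at most $2n\|g\|_{\rm op}^2+C\varsigma^2\log n$.

Bernstein's inequality given $x_j$, with a union bound, yields $\mathbb E\max_j\|a_j\|^2\le C(n\varsigma^2+\|g\|_\infty^2\log n)$. Now apply Lemma 1 conditionally to the $a_j$ and take expectations. ∎

**Lemma 3** (Silverman and Brown, 1978). *Let $g_n$ be symmetric indicator functions of two i.i.d. observations. If $\binom n2\mathbb Eg_n(x_1,x_2)\to\Lambda$ and $n^3\,\mathbb E[g_n(x_1,x_2)g_n(x_1,x_3)]\to0$, then $\sum_{i<j}g_n(x_i,x_j)$ converges to a Poisson law with mean $\Lambda$.*

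## B Structure of the Kernel Matrix

### B.1 The Threshold Constant

The equation defining $v$ reads $I(v)=-\log(1-\rho^2)$. Direct substitution gives
$$2\alpha_*=I(v/s^2),\qquad \alpha+\log(1-\rho)+2\gamma u=\tfrac12\{I(s^2u)-I(v)\}.\tag{6}$$

**Lemma 4.** *The map $\gamma\mapsto\alpha_*$ is an increasing bijection of $(0,\infty)$. If $\alpha\ge\alpha_*$, then $r<1/s$ and $b(\rho^2)>0$. Moreover, $b_{\rm pair}=0$ at $\alpha=\alpha_*$, and $b_{\rm pair}>0$ for $\alpha>\alpha_*$.*

*Proof.* As $\gamma$ increases, $v/s^2$ decreases continuously from $1$ to $0$. Also, $\alpha\ge\alpha_*$ is equivalent to $s^2u\le v$. The claims on $\alpha_*$ and $b_{\rm pair}$ now follow from (6). Since $I(u)-2I(\sqrt u)=\frac12(1-\sqrt u)^2\ge0$, we have $r\le\sqrt u<1/s$.

It remains to show that $D:=I(r)-M(\rho^2,r)$ is positive. Its derivative in $r$ is $\frac12\{1+2c(\rho^2)-1/r\}$, which is negative for $r<1/s$. So $D$ increases with $\alpha$, and we may assume $\alpha=\alpha_*$, that is, $u=v/s^2$. Then
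$$D=\frac12\log(1+\rho^2)+\frac{\rho r}{1+\rho^2}-\frac{\rho v}{(1+\rho)^2}.$$

First, $v<1/s$. Indeed, $I(1/s)$ and $I(v)$ both vanish at $\rho=0$, and their derivatives in $\rho$ are $2\rho/\{(1-\rho^2)(1+\rho)\}$ and $2\rho/(1-\rho^2)$. Hence $I(1/s)<I(v)$.

Second, $I(e^{-y})/y^2=\frac12\int_0^1(1-t)e^{-ty}dt$ decreases in $y$. With $a=1/\sqrt2$, this gives $I(u^a)\ge I(u)/2=I(r)$. Therefore
$$r\ge u^a=v\cdot v^{a-1}s^{-2a}\ge vs^{1-3a}\ge vs^{-9/8}\ge v\Big(1-\frac{9\rho}{4(1+\rho)}\Big).$$
The last step is Bernoulli's inequality applied to $1/s=1-2\rho/(1+\rho)$.

Combining these two bounds with $(1+\rho^2)\log(1+\rho^2)\ge\rho^2$, we obtain
$$\frac{1+\rho^2}{\rho}D\ \ge\ \frac\rho2-v\,\frac{\rho(1+9\rho)}{4(1+\rho)^2}\ \ge\ \frac{\rho\,(1-2\rho+15\rho^2+2\rho^3)}{4(1+\rho)^3}\ >0.\qquad∎$$

### B.2 Close Pairs

Define $r_d<1<R_d$ by $dI(r_d)=dI(R_d)=\log(nd)$, and let
$$G=\{x:r_d\le\|x\|^2/d\le R_d\}.$$
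Then $r_d\to r$ and $R_d\to R$, and all observations lie in $G$ with probability at least $1-2/d$.

Fix a small $\eta>0$. Call $x$ and $y$ *close* if $\|x-y\|^2\le2(u+\eta)d$. Put
$$k^\sharp=k\,1\{\text{close}\},\qquad W=(k^\sharp(x_i,x_j)1\{i\ne j\}),\qquad\bar w=e^{-2\gamma ud},\qquad\tau=e^{-2\gamma(u+\eta)d}.$$
Thus $0\le k-k^\sharp\le\tau\prec\bar w$. Let $S$ be the set of indices that belong to a close pair, and let $B=\{i:\|x_i\|^2\le(r+\eta)d\}$. Chernoff's and Markov's inequalities give
$$|S|+|B|\preceq e^{C\eta d},\tag{7}$$
with $C$ independent of $\eta$.

**Lemma 5.** *The following hold for every $\alpha>0$ and all sufficiently small $\eta$.*

*(a) With high probability the close pairs are disjoint.*

*(b) Let $\kappa=(1-u)/(2u)$, and suppose $\binom n2\Pr(\chi^2_d\le y_d)\to\Lambda\in(0,\infty)$. Then the smallest of the values $\|x_i-x_j\|^2/2-y_d$, $i<j$, converge jointly to the smallest points of a Poisson process with mean $\Lambda e^{\kappa t}$ on $(-\infty,t]$. In particular, $w_j\doteq w_j-w_{j+1}\doteq\bar w$ for every fixed $j$.*

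*(c) $\sup_{x\in G}n\,\mathbb P(y:y\text{ is close to }x)\prec1$. If $\alpha\ge\alpha_*$, then also*
$$\sup_{x\in G}n\int k^\sharp(x,y)^j\,d\mathbb P(y)\prec\tau^j,\qquad j=1,2.$$

*Proof.* (a) The sum $\|x_1-x_2\|^2+\|x_1-x_3\|^2$ is distributed as $3\chi_d^2+\tilde\chi_d^2$ with independent terms. For any $t>0$, both pairs are therefore close with probability at most
$$e^{4t(u+\eta)d}\{(1+6t)(1+2t)\}^{-d/2}.$$
Choose $t$ with $1+16t/3=1/u$. Then $4tu=\frac34(1-u)$ and
$$(1+6t)(1+2t)>1+8t+\tfrac{32}3t^2\ge(1+16t/3)^{3/2}=u^{-3/2}.$$
At $\eta=0$, the exponent is thus strictly below $-\frac32I(u)=-3\alpha$. For small $\eta$ the probability is $\prec n^{-3}$, and a union bound gives (a).

(b) By (5), $y_d/d\to u$ and $\Pr(\chi_d^2\le y_d+t)/\Pr(\chi_d^2\le y_d)\to e^{\kappa t}$. By the bound in (a), Lemma 3 applies to the number of values in any finite union of intervals that is bounded above. This gives the stated convergence. The limit points are almost surely distinct, which gives the last claim.

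(c) Apply Lemma 4 and (2) with the bandwidth $\gamma_\alpha$ for which $\alpha_*(\gamma_\alpha)=\alpha$. For that bandwidth, $b(\rho^2)>0$ gives $\sup_Gn\|k(x,\cdot)\|_2^2\prec(n\mu_0)^2$, and $b_{\rm pair}=0$ gives $n\mu_0\doteq e^{-2\gamma_\alpha ud}$. Hence, for small $\eta$,
$$\sup_{x\in G}\ n\int\exp\big\{-2\gamma_\alpha\big(\|x-y\|^2-2(u+\eta)d\big)\big\}\,d\mathbb P(y)\prec1 .$$
On close pairs the integrand is at least $1$. If $\gamma\le\gamma_\alpha$, it is also at least $(k^\sharp/\tau)^j$ for $j=1,2$. ∎

By (a), the positive eigenvalues of $W$ are its entries $w_1,w_2,\dots$, with eigenvectors $\mathbf f_1,\mathbf f_2,\dots$.

### B.3 The Low Levels and the Remainder

In this subsection $\alpha\ge\alpha_*$. Call $(m,q)$ *admissible* if $q\in(0,1)$ is fixed and $m/d\to\beta$ with $0\le\beta<b(q)$. For such a pair define
$$\Omega(x)=\sum_{\ell\ge0}q^{\ell-m}p_\ell(x),\qquad \xi=\frac1n\sup_G\Omega+\int_{G^c}\Omega\,d\mathbb P .$$
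Note that $\Omega\ge\sum_{\ell\le m}p_\ell$. Let $P_m$ be the projection onto the column space of $\Phi_m$. The next lemma controls a Gram matrix through this sum of squares, as in Cohen et al. (2013).

**Lemma 6.** *If $(m,q)$ is admissible, then $\xi\prec1$ and $\|\Phi_m^\top\Phi_m-\mathbf I\|\prec1$. For small $\eta$, $\|\mathbf I_{S\cup B}P_m\|\prec1$.*

*Proof.* Since $M$ is affine in $z$, (1) and $\beta<b(q)$ give $\sup_G\Omega\prec n$.

Put $\omega=1+2c(q)$. By (1), the measure $\Omega\,d\mathbb P$ equals $q^{-m}(1-q)^{-d}$ times $\mathcal N(0,\mathbf I_d/\omega)$. Consider the concave function
$$\psi(z)=\beta\log\tfrac1q+M(q,z)-I(z)=\beta\log\tfrac1q-\log(1-q)-I(\omega z).$$
Admissibility gives $\psi(r)<0$ and $\psi(R)<0$. On the other hand, $\psi(1/s)\ge M(0,1/s)-I(1/s)=0$, and $r<1/s<R$ by Lemma 4. So the maximizer $1/\omega$ of $\psi$ lies in $(r,R)$. Chernoff's bound now gives
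$$\int_{G^c}\Omega\,d\mathbb P\preceq e^{d\psi(r)}+e^{d\psi(R)}\prec1.$$

Let $a_i=n^{-1/2}1_G(x_i)(\phi_j(x_i))_{j\le N_m}$. Then $\|a_i\|^2\le\xi$ and $\|\mathbb E\sum_ia_ia_i^\top-\mathbf I\|\le\xi$. With high probability the $a_i$ are the rows of $\Phi_m$, so Lemma 1 gives the second claim.

It follows that $\max_i\|P_m\mathbf e_i\|^2\le2\xi$ with high probability. Since $\xi$ does not depend on $\eta$, (7) gives the last claim. ∎

Split $k=k_{\le m}+k_{>m}$ according to level. Define
$$L_m=(k_{\le m}(x_i,x_j))_{i,j},\qquad H=K-\mathbf I-L_m,\qquad\sigma^2=n\mu_0^2\,e^{dM(\rho^2,r)}.$$
By (2), $\sigma\doteq\sup_G\sqrt n\,\|k(x,\cdot)\|_2$. The definitions give
$$\frac{\bar w}{n\mu_m}\doteq\rho^{(b_{\rm pair}-\beta)d},\qquad\frac{\sigma}{n\mu_m}\doteq\rho^{(b(\rho^2)-\beta)d}.\tag{8}$$

**Lemma 7.** *Let $(m,q)$ be admissible and let $\eta$ be sufficiently small.*

*(a) If $q\ge\rho$, then $\|K-L_m\|\preceq n\mu_m$.*

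*(b) If $\rho^2\le q\le\rho$, then $\|H-W\|\preceq n\mu_m+\tau$.*

*(c) Let $q\le\rho$. Put $h=\bar w$ if $q\ge\rho^2$, and $h=\max(\bar w,\sigma)$ otherwise. If $n\mu_m\prec h$, then $\|HP_m\|\prec h$ and $\lambda_{\max}(H)\doteq h$.*

*Proof.* (a) The matrix $K-L_m$ is the Gram matrix of the independent vectors $(\sqrt{\lambda_j}\phi_j(x_i))_{j>N_m}$. Their second moment operator has norm $\mu_{m+1}$. Since $q\ge\rho$, their squared norms on $G$ are at most $\mu_m\Omega\le n\mu_m\xi$. Multiply them by $1_G(x_i)$ and apply Lemma 1.

(b) For any $q\le\rho$ we have $k_{\le m}(x,x)\le\mu_m\Omega(x)$. By Cauchy–Schwarz,
$$|k_{\le m}|\le n\mu_m\xi\quad\text{on }G\times G.\tag{9}$$
This bounds the diagonal of $H$, whose entries are $-k_{\le m}(x_i,x_i)$.

Off the diagonal, $H-W$ has kernel
$$g=k_{>m}-k^\sharp=(k-k^\sharp)-k_{\le m}.$$
Restrict $g$ to $G'\times G'$ for a set $G'\subset G$. By (9), its supremum norm is at most $\tau+n\mu_m\xi$. Lemma 5(c) and Schur's test give $n\|g\|_{\rm op}\le n\mu_m+\tau$. Lemma 5(c) also gives $\sqrt n\,\|k^\sharp(x,\cdot)\|_2\le\tau$ on $G$. With $T=\{i:x_i\in G'\}$, Lemma 2 therefore yields, for every $q\le\rho$,
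$$\|\mathbf I_T(H-W)\mathbf I_T\|\preceq n\mu_m+\tau+\sup_{x\in G'}\sqrt n\,\|k_{>m}(x,\cdot)\|_2.\tag{10}$$
If $q\ge\rho^2$, then $\|k_{>m}(x,\cdot)\|_2^2=\sum_{\ell>m}\mu_\ell^2p_\ell(x)\le\mu_m^2\Omega(x)$. The last term of (10) is then at most $n\mu_m$, and $G'=G$ gives (b).

(c) *Step 1: upper bounds.* If $q<\rho^2$, bound the last term of (10) using $\|k_{>m}(x,\cdot)\|_2\le\|k(x,\cdot)\|_2$ and (2). It is $\preceq\sigma$ on $G$. Because $c(\rho^2)>0$, it is $\prec\sigma$ on $G\cap\{\|x\|^2>(r+\eta)d\}$. In both ranges of $q$ we conclude that
$$\sup_G\sqrt n\,\|k_{>m}(x,\cdot)\|_2\preceq h,\qquad\|H\|\preceq h,\qquad\|\mathbf I_{B^c}(H-W)\mathbf I_{B^c}\|\prec h.\tag{11}$$

*Step 2: near orthogonality.* Write
$$HP_m=\mathbf I_{B^c}(H-W)\mathbf I_{B^c}P_m+\mathbf I_{B^c}W\mathbf I_{S\setminus B}P_m+\mathbf I_{B^c}H\mathbf I_BP_m+\mathbf I_BHP_m .$$
The first three terms have norm $\prec h$ by (11) and Lemma 6.

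For the fourth, take $a_j$ as in Lemma 6. With high probability, row $i$ of $H\Phi_m$ equals $H_{ii}a_i+Z_i$ for all $i$, where
$$Z_i=\sum_{j\ne i}k_{>m}(x_i,x_j)\,a_j .$$
Condition on $x_i$. The total variance of $Z_i$ is at most $\|k_{>m}(x_i,\cdot)\|_2^2\sup_G\Omega$. Since $k_{>m}(x_i,\cdot)$ is orthogonal to $\phi_1,\dots,\phi_{N_m}$, the mean of $Z_i$ can be written as an integral over $G^c$. By Cauchy–Schwarz, its squared norm is at most $n\|k_{>m}(x_i,\cdot)\|_2^2\int_{G^c}\Omega\,d\mathbb P$.

Thus $\mathbb E(\|Z_i\|^2\mid x_i)\preceq\xi h^2$, uniformly for $x_i\in G$. Also $\|H_{ii}a_i\|^2\preceq\xi h^2$ by (9). Membership of $i$ in $B$ depends only on $x_i$, so summing over $B$ and using Lemma 6 gives $\|\mathbf I_BHP_m\|^2\preceq e^{C\eta d}\xi h^2$. This is $\prec h^2$ for small $\eta$.

*Step 3: lower bound.* If $h\doteq\bar w$, then (9) gives $\mathbf f_1^\top H\mathbf f_1\ge w_1-2n\mu_m\doteq h$, as required.

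Otherwise $q<\rho^2$ and $\bar w\prec\sigma=h$. Let $x_i$ have the smallest norm among the first $\lfloor n/2\rfloor$ observations. Then $x_i\in G$ with high probability, and $\|x_i\|^2/d\xrightarrow{p}r$. Condition on those observations.

By (2) and Lemma 5(c), the sum $\sum_{j>n/2}(k-k^\sharp)(x_i,x_j)^2$ has mean $\doteq\sigma^2$. Its terms are independent and at most $\tau^2\prec\sigma^2$, so the sum is $\doteq\sigma^2$ by Chebyshev's inequality. Since $q<\rho^2$, the mean of $\sum_{j>n/2}k_{\le m}(x_i,x_j)^2$ is at most $n\mu_m^2\Omega(x_i)\prec\sigma^2$. Hence $\|H\|\ge\|H\mathbf e_i\|\succeq\sigma$.

To determine the sign, note that $\|\mathbf I_{B^c}H\mathbf I_{B^c}\|\prec\sigma$ by (11). For small $\eta$ we also have $\|\mathbf I_BH\mathbf I_B\|\le|B|(w_1+n\mu_m)\prec\sigma$. What remains of $H$ is bipartite, so its spectrum is symmetric about zero. Therefore $\lambda_{\max}(H)\doteq\|H\|\doteq\sigma$. ∎

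## C Proofs

### C.1 Proof of Theorem 1

Part (ii) is the case $m=0$ of Theorem 2(i), since $U_1$ and $\boldsymbol\phi$ both have positive entries. The proof of Theorem 2 does not use Theorem 1.

For the other parts, first let $\alpha=\alpha_*$. By Lemma 4, there is an admissible pair $(m,\rho^2)$ with $\beta>0$, and $n\mu_m\prec n\lambda_1\doteq\bar w$. Lemmas 6 and 7(b) give
$$\|K-\mathbf I-L_m-W\|\prec\bar w,\qquad\|K-\mathbf I\|\preceq\bar w.\tag{12}$$

*Part (iii).* By Lemma 6, $\|\mathbf I_SL_m\|\le\|\mathbf I_SP_m\|\,\|L_m\|\prec\bar w$. So $K-\mathbf I$ differs from the block diagonal matrix $\mathbf I_{S^c}L_m\mathbf I_{S^c}+W$ by a matrix of norm $\prec\bar w$.

Since $\Phi_m$ is asymptotically an isometry, the two largest eigenvalues of the first block are $n\lambda_1(1+o_p(1))$ and $\rho n\lambda_1(1+o_p(1))$. Its top eigenvector is $\boldsymbol\phi+o_p(1)$. The second block has largest eigenvalues $w_1,w_2$ and top eigenvector $\mathbf f_1$.

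Write $n=\nu e^{\alpha_*d}$, so that $\log\nu=O(\log d)$ and $n\lambda_1=\nu\bar w$. Then $K_{ij}>n\lambda_1$ exactly when
$$\|x_i-x_j\|^2/2<y_d:=ud-\frac{\log\nu}{2\gamma}.$$
Since $u=v/s^2$, we have $\kappa/(2\gamma)-2=\vartheta$. By (5),
$$\binom n2\Pr(\chi^2_d\le y_d)\sim\frac{\nu^{-\vartheta}}{2(1-u)\sqrt{\pi d}}=(n/n_*)^{-\vartheta}\to t^{-\vartheta}.$$
Lemma 5(b) now gives $\Pr(w_1<n\lambda_1)\to\exp(-t^{-\vartheta})$. It also shows that $(w_1,w_2)/(n\lambda_1)$ has a limit whose coordinates are almost surely distinct and different from $1$. The top eigengap of the block diagonal matrix is therefore $\doteq\bar w$, and the Davis–Kahan theorem completes the proof.

*Part (i).* Here $\gamma>\gamma_\alpha$. Let $K'$ be the kernel matrix of the same sample with bandwidth $\gamma_\alpha$, to which (12) applies. Entrywise,
$$0\le K-\mathbf I-W\le e^{-2(\gamma-\gamma_\alpha)(u+\eta)d}\,(K'-\mathbf I).$$
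The operator norm is monotone on matrices with nonnegative entries, so
$$\|K-\mathbf I-W\|\preceq e^{-2(\gamma-\gamma_\alpha)(u+\eta)d}\,e^{-2\gamma_\alpha ud}\prec\bar w.$$
By Lemma 5, the leading eigenvectors of $W$ are the $\mathbf f_j$, and each fixed eigengap is $\doteq\bar w$. The Davis–Kahan theorem gives the claim. ∎

### C.2 Proof of Theorem 2

Lemma 4 gives $\beta_*>0$. Since $b(q)\to-\infty$ as $q\to1$, $\beta_*$ is finite.

*Part (i).* Choose $\beta'\in(\beta,\beta_*)$ and put $m'=\lfloor\beta'd\rfloor$. By (4), either $\beta'<b(q)$ for some $q\ge\rho$, or $\beta'<\min\{b_{\rm pair},b(q)\}$ for some $q\in[\rho^2,\rho]$. In the first case use Lemma 7(a). In the second use Lemma 7(b) and (8). Either way,
$$K=\iota\mathbf I+L_{m'}+E,\qquad\iota\in\{0,1\},\qquad\|E\|\preceq n\mu_{m'}\prec n\mu_m .$$

For $\ell\le m$, put $F_\ell=L_{m'}-L_\ell+E$. The bound $\|\Phi_{m'}^\top\Phi_{m'}-\mathbf I\|\prec1$ controls every block of the Gram matrix. Hence, simultaneously for all $\ell\le m$, the $N_\ell$ nonzero eigenvalues of $L_\ell$ are at least $(1-o_p(1))n\mu_\ell$, and
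$$\|F_\ell\|\le(\rho+o_p(1))\,n\mu_\ell,\qquad\|F_\ell P_\ell\|\prec n\mu_\ell .$$

The matrix $L_\ell+(\mathbf I-P_\ell)F_\ell(\mathbf I-P_\ell)$ thus has $P_\ell$ as the projection onto its top $N_\ell$ eigenvectors, with gap at least $(1-\rho-o_p(1))n\mu_\ell$. It differs from $K-\iota\mathbf I$ by at most $2\|F_\ell P_\ell\|$ in norm. The Davis–Kahan theorem gives $\max_{\ell\le m}\|\hat P_\ell-P_\ell\|\prec1$. Finally, $\|P_\ell-\Phi_\ell\Phi_\ell^\top\|=\|\Phi_\ell^\top\Phi_\ell-\mathbf I\|\prec1$, again uniformly in $\ell$.

*Part (ii).* Let $\bar b=\sup_{0<q<1}b(q)$, so that $\bar b\ge\beta_*$. There are two cases.

*Case 1: $\bar b>\beta_*$.* Choose $\beta'\in(\beta_*,\min(\beta,\bar b))$ and $q$ with $b(q)>\beta'$. Put $m'=\lfloor\beta'd\rfloor$. By (4), $q<\rho$. If $q\ge\rho^2$, then (4) forces $\beta'>b_{\rm pair}$. If $q<\rho^2$, it gives $\beta'>\min\{b_{\rm pair},b(\rho^2)\}$. In both cases (8) shows that Lemma 7(c) applies to $(m',q)$.

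Write $P=P_{m'}$ and $A=K-\mathbf I=L_{m'}+H$. By Lemma 7(c), the matrix $(\mathbf I-P)H(\mathbf I-P)$ has top eigenvalue $h'\doteq h$. Let $\mathbf v$ be a corresponding unit eigenvector, and let $\mathbf y$ be a unit eigenvector of $L_{m'}$ for its smallest nonzero eigenvalue. Then $P\mathbf v=0$, $P\mathbf y=\mathbf y$, and
$$\|(A-h'\mathbf I)\mathbf v\|=\|PH\mathbf v\|\prec h,\qquad\|A\mathbf y\|\le2n\mu_{m'}+\|HP\|\prec h .$$
If the $N_{m'}$-th largest eigenvalue of $A$ is at least $h'/2$, then
$$\|\hat P_{m'}\mathbf y\|\le2\|A\mathbf y\|/h'\prec1.$$
Otherwise,
$$\|(\mathbf I-\hat P_{m'})\mathbf v\|\le2\|(A-h'\mathbf I)\mathbf v\|/h'\prec1.$$
Either way, $\|\hat P_{m'}-P\|\ge1-o_p(1)$. By Lemma 6, we may replace $P$ with $\Phi_{m'}\Phi_{m'}^\top$.

*Case 2: $\bar b=\beta_*$.* Choose $\beta'\in(\bar b,\beta)$. Fix $x$, and put $z=\|x\|^2/d$. By (1), the weights $q^\ell p_\ell(x)e^{-dM(q,z)}$ form a probability distribution on levels. Its variance is $O(d)$, locally uniformly in $z$, and its mean is $d$ times
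$$q\,\partial_qM(q,z)=\frac{q^2}{1-q^2}+\frac{szq}{(1+q)^2}.$$
This increases from $0$ to $\infty$ on $0<q<1$. It therefore equals $\beta'$ at a unique point $q(z)$, which is continuous in $z$.

Take $z=r$ if $q(r)\le\rho$, and $z=R$ if $q(R)\ge\rho$. Otherwise take $z\in(r,R)$ with $q(z)=\rho$. Since $c(q)$ has the sign of $\rho-q$, in each case $q=q(z)$ satisfies
$$M(q,z)=\max\{M(q,r),M(q,R)\}.$$

Every neighborhood of $z$ has probability $\succ1/n$ under the law of $\chi^2_d/d$. So some observation has $\|x_i\|^2/d=z+o_p(1)$. At that observation, Chebyshev's inequality places at least half the weight on levels $\beta'd+o_p(d)$, and these are at most $m$ with high probability. Since $\beta'>b(q)$,
$$\sum_{\ell\le m}p_\ell(x_i)\succeq q^{-\beta'd}e^{dM(q,z)}\succ n .$$
A diagonal entry of $\Phi_m\Phi_m^\top$ thus diverges, and so does $\mathcal E_m$.

The statement about $J_*$ follows from the monotonicity of $\mathcal E_m$ and Stirling's formula. ∎

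### C.3 Proof of Theorem 3

Let $\mathbf f=\mathbf f_1$ in case (i) and $\mathbf f=\boldsymbol\phi$ in case (ii). Put $g_i=n^{-1/2}g_d(x_i)$ and $\mathbf g=(g_i)_{i\le n}$, so that $\|\mathbf g\|=O_p(1)$. In case (ii) the pair $(0,\rho^2)$ is admissible. Lemma 6 then gives $\|\boldsymbol\phi\|\xrightarrow{p}1$ and $\|\boldsymbol\phi\|_\infty^2\preceq\xi\prec1$.

*Step 1: the estimation effect.* A second moment calculation gives $\|n^{-1}\sum_iz_iz_i^\top-\mathbf I\|\xrightarrow{p}0$. Since $\max_i\|z_i\|^2=O_p(d)$, it follows that $\max_i\|(\mathbf I-\hat\Pi)\mathbf e_i\|\prec1$. Moreover,
$$\mathbb E\Big\|\frac1n\sum_iz_i\phi_1(x_i)\Big\|^2\le(1-\rho^2)^{d/2}+\frac{1+d/s}{n}\prec1 .$$
Hence $\|(\mathbf I-\hat\Pi)\mathbf f\|\prec1$ in both cases, and Theorem 1 gives $\|\hat\Pi U_1-\mathbf f\|\prec1$.

We also have $\|(\mathbf I-\hat\Pi)(\boldsymbol\varepsilon+\mathbf g)\|=O_p(\sqrt d)$. Therefore $\|\hat{\boldsymbol\varepsilon}-\boldsymbol\varepsilon-\mathbf g\|_\infty\prec1$ and $\|\hat{\boldsymbol\varepsilon}\|_\infty=O_p(\sqrt d)$.

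Next, $\sum_if_i^2g_i^2\xrightarrow{p}0$. In case (ii) this follows from $\|\mathbf f\|_\infty\prec1$. In case (i), $\mathbf f$ is supported on $S$ with high probability, and Lemma 5(c) gives
$$\mathbb E\sum_{i\in S}g_i^2\,1_G(x_i)\le\|g_d\|_2^2\ \sup_{x\in G}n\,\mathbb P(y:y\text{ is close to }x)\prec1 .$$

The vectors $\hat\Pi U_1$ and $\mathbf f$ depend only on the covariates, and the multipliers have mean zero and variance one. Conditional second moments therefore give
$$U_1^\top\hat\Pi\hat{\boldsymbol\varepsilon}=\mathbf f^\top\boldsymbol\varepsilon+\mathbf f^\top\mathbf g+o_p(1),\qquad U_1^\top\hat\Pi(\hat{\boldsymbol\varepsilon}\odot\mathbf V)=\sum_if_i\varepsilon_iV_i+o_p(1).\tag{13}$$

*Step 2: part (ii).* With high probability, $\mathbf f^\top\mathbf g$ equals $n^{-1}\sum_i(\phi_1g_d1_G)(x_i)$. The mean of this average is within $\sqrt\xi\,\|g_d\|_2$ of $\int g_d\phi_1\,d\mathbb P$, and its variance is at most $\xi\|g_d\|_2^2$. So the first quantity in (13) converges in distribution to $Z+\delta$.

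Also $\sum_if_i^2\varepsilon_i^2\xrightarrow{p}1$ and $\max_i|f_i\varepsilon_i|\xrightarrow{p}0$. By Lindeberg's theorem, the conditional law of the second quantity converges in probability to $\mathcal N(0,1)$. This proves (ii).

*Step 3: part (i).* Here $\mathbf f^\top\mathbf g\xrightarrow{p}0$. Let $\{i,j\}$ be the closest pair, and put $Z_\pm=(\varepsilon_i\pm\varepsilon_j)/\sqrt2$. These are independent standard normals. Up to $o_p(1)$, the statistic in (13) is $Z_+$, and its bootstrap version takes the following values.

| Value | Probability |
|---|---|
| $\frac{1+\sqrt5}{2}Z_+$ | $(3-\sqrt5)/10$ |
| $\frac{1-\sqrt5}{2}Z_+$ | $(3+\sqrt5)/10$ |
| $\frac12(Z_++\sqrt5Z_-)$ | $1/5$ |
| $\frac12(Z_+-\sqrt5Z_-)$ | $1/5$ |

In absolute value, the first always exceeds $|Z_+|$ and the second never does. Of the last two, none, one or both exceed $|Z_+|$ according as $\sqrt5\,|Z_-/Z_+|$ lies in $[0,1)$, $(1,3)$ or $(3,\infty)$. Ties have probability zero, so the remainders in (13) do not affect the limit of $\hat p$. The ratio $Z_-/Z_+$ is standard Cauchy, which gives the stated masses. ∎
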